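# Reflective Hamiltonian Monte Carlo in Any Phase:

Claude

*Autonomous unpublished manuscript*

# Ballistic Equilibration from a Cold Start and Application to Hard-Sphere Constraints

## Abstract

Momentum is known to accelerate sampling when the potential is convex or nearly so. Dense particle systems, for which Hamiltonian simulation was first developed, lie far outside this regime. We study reflective Hamiltonian Monte Carlo (ReHMC) with exact trajectories for $N\asymp L^n$ particles in an $n$-dimensional convex vessel of size $L$. The interaction is local and bounded per unit volume. Its strength and the density are arbitrary, so phase transitions are allowed. From any initial law with relative entropy $O(N)$, we prove that a number of iterations independent of $N$, each of mean duration $L$, brings the relative entropy per particle below any prescribed level. The total time $O(L)$ is optimal, whereas overdamped Langevin dynamics needs time of order at least $L^2$. For shorter trajectories of mean duration $T$, we show that the density follows $\partial_t\rho=\Delta P(\rho)$, where $P$ is the thermodynamic pressure and each iteration advances $t$ by $T^2/L^2$. As an application, a penalty extension with particle-wise thinning handles hard-sphere constraints at every chemical potential.

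## 1. Introduction

Hamiltonian Monte Carlo (HMC) alternates Newtonian motion with a resampling of the velocities (Andersen, 1980; Duane et al., 1987). On a bounded support, the trajectory is reflected at the boundary. This gives reflective HMC, or ReHMC (Mohasel Afshar & Domke, 2015; Chalkis et al., 2023).

Lee, Park & Park (2026) proved mixing-time bounds for Metropolized ReHMC on smooth convex bodies. They also reduced nonconvex supports to this case by adding a penalty on a convex container and thinning the output. Their bound is polynomial for strongly convex potentials. However, the penalty for a nonconvex support is itself nonconvex, and for such potentials their bound is exponential in the squared diameter of the container. This leaves open whether ReHMC is fast on large nonconvex problems, and whether momentum helps there.

The general theory of acceleration does not answer this question. Suppose that the overdamped diffusion has spectral gap $m$ and that $\nabla^2U\succeq-\Lambda I$. The known rates for Hamiltonian and kinetic Langevin dynamics are then of order $m/\sqrt{m+\Lambda}$, both without a boundary (Lu & Wang, 2022; Cao et al., 2023) and with reflection (Eberle & Lörler, 2024; Du et al., 2026). Recent entropy bounds cover cold starts, but they too give acceleration only for convex or nearly convex potentials (Lu, 2026; Monmarché & Wang, 2026; Mitra et al., 2026).

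For a fluid in a vessel of size $L$, the constant $\Lambda$ is of order one and $m$ is at best of order $L^{-2}$. These results therefore give at best the diffusive time $L^2$. At a phase transition, no comparable bound on $m$ is available at all. Physically, one expects pressure differences to be removed by sound, in time $L$.

In this paper, we prove this prediction for every bounded local interaction, at every density and temperature, and far from equilibrium (Theorem 4.2). We assume no convexity, functional inequality, decay of correlations, or ergodicity of the Newtonian flow. Accuracy is measured by relative entropy per unit volume. A lower bound shows that no choice of mean trajectory length improves the order $L$ (Proposition 4.3).

We also determine what shorter trajectories do (Theorem 4.4). The density follows a nonlinear diffusion equation, even when the total number of velocity refreshments tends to infinity arbitrarily slowly. Equations of this kind were derived for particles subject to noise of order one by Varadhan (1991) and Olla & Varadhan (1991) in one dimension. In higher dimensions they were derived by Uchiyama (2000) under an assumed moment bound, and by Tremoulet (2002) for smooth solutions. Olla, Varadhan & Yau (1993) treat weak noise while the Euler solution stays smooth. Those works allow pair energies that are unbounded per unit volume, which we do not. Our theorem needs no regularity of the solution and holds through phase coexistence.

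Section 2 defines the algorithm and Section 3 the targets. Section 4 states the mixing results, and Section 5 applies them to hard spheres. Section 6 discusses limitations.

## 2. Reflective Hamiltonian Monte Carlo

Let $\pi(x)\propto e^{-U(x)}\mathbf 1\{x\in K\}$, where $K\subset\mathbb R^d$ is bounded with piecewise smooth boundary and $U$ is $C^2$. Write $\gamma=\mathcal N(0,I_d)$.

**Reflective dynamics.** In the interior of $K$, the state follows $\dot x=v$, $\dot v=-\nabla U(x)$. At a boundary point with unit normal $\mathbf n$, the velocity becomes $v-2\langle v,\mathbf n\rangle\mathbf n$. For almost every initial state this flow exists for all time, with finitely many reflections in bounded intervals. It preserves the energy and the measure $\pi\otimes\gamma$ (Marchioro et al., 1976).

---

**Algorithm 1** ReHMC with exact trajectories

1. **Input:** position $x\in K$, mean duration $T>0$.
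2. Draw $v\sim\gamma$ and an independent exponential time $\tau$ with mean $T$.
3. Run the reflective dynamics from $(x,v)$ for time $\tau$.
4. **Output:** the position $x_\tau$.

---

The exponential duration is that of randomized HMC (Bou-Rabee & Sanz-Serna, 2017). Since energy is conserved, no Metropolis correction is needed. We write $\mu_k$ for the law after $k$ iterations from the initial law $\mu_0$.

## 3. Bounded Local Potentials on a Convex Container

**Container and potential.** Fix a dimension $n\ge2$ and a density $\bar\rho>0$. Let $\Omega\subset\mathbb R^n$ be a bounded open convex set with smooth boundary, unit volume, and $0\in\Omega$. Put
$$V=L\Omega,\qquad N=\lfloor\bar\rho L^n\rfloor,\qquad K=V^N .$$
The potential is
$$U(x)=\int_{\mathbb R^n}\Psi(x-z)\,dz,\qquad x-z=(x_1-z,\dots,x_N-z). \tag{1}$$
Here $\Psi$ is a symmetric $C^2$ function of any finite number of points. It satisfies $\Psi(\emptyset)=0$ and is unchanged when a point outside the open unit ball is deleted. The inverse temperature is absorbed into $\Psi$.

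**Assumptions.** There is a constant $C_\Psi$ such that the following hold for every finite configuration.

(A1) **(Bounded smooth energy).** $|\Psi|\le C_\Psi$ and $\|\nabla^2\Psi\|_2\le C_\Psi$.

(A2) **(Bounded stress).** $\int_Q\sum_i|\nabla_i\Psi(x-z)|\,dz\le C_\Psi$ for every unit cube $Q$.

The constant $C_\Psi$ need not be small.

**Examples.** Let $\theta$ be smooth, radial and nonincreasing, equal to one on $|y|\le1/2$ and zero on $|y|\ge1$. Put $s(x)=\sum_i\theta(x_i)$. The following potentials satisfy (A1)–(A2) for every $\lambda$ (Appendix A.3).

- **Soft Widom–Rowlinson fluid.** Take $\Psi=\lambda(1-e^{-s})$. For large $\lambda$ this model has a liquid–gas transition (Georgii & Häggström, 1996).
- **Pair potentials with a density cutoff.** Let $\phi$ be smooth, even and supported in $|y|\le1/4$, with any sign. Let $w$ be a smooth probability density that is positive exactly on $|y|<1/4$. Let $\zeta$ be a smooth cutoff with values in $[0,1]$, equal to one on $[0,M]$ and zero on $[M+1,\infty)$. Take
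$$\Psi=\lambda\Big[\zeta(s)\sum_{i<j}\phi(x_i-x_j)\,w\Big(\frac{x_i+x_j}2\Big)+1-\zeta(s)\Big]. \tag{2}$$
Then $U=\lambda\sum_{i<j}\phi(x_i-x_j)$ whenever no unit ball contains more than $M$ particles. The threshold $M$ is arbitrary.

**Free energy and pressure.** For a bounded set $B\subset\mathbb R^n$, let $Z(B,m)=\frac1{m!}\int_{B^m}e^{-U}$. The next proposition collects standard thermodynamic facts (Ruelle, 1969) in the form we need. It is proved in Appendix A.

**Proposition 3.1.** *There is a convex function $f$ on $[0,\infty)$ such that, for every convex body $B$,*
$$\lim_{\ell\to\infty}\ \sup_{m\ge0}\ \frac{\big|\log Z(\ell B,m)+|\ell B|\,f(m/|\ell B|)\big|}{\ell^n+m}=0. \tag{3}$$
*The function $f(\rho)-(\rho\log\rho-\rho)$ is bounded and Lipschitz, and $f$ is $C^1$ on $(0,\infty)$. The pressure $P(\rho)=\rho f'(\rho)-f(\rho)$, with $P(0)=0$, is continuous and nondecreasing. The excess pressure $q(\rho)=P(\rho)-\rho$ is bounded.*

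Intervals on which $P$ is constant correspond to coexisting phases.

## 4. Mixing Analysis

The results of this section are proved in Appendix B.

**Proof strategy and relation to prior work.** The entropy lost in one iteration bounds how far the discarded velocity is from being Gaussian and independent of the position. We show that if this loss is $o(N)$, then the remaining entropy is $o(N)$. There are three steps.

1. The output is nearly a local minimizer of the entropy in Wasserstein distance. The test function here is the transport corrector of Lu (2026). One step of the scheme of Jordan, Kinderlehrer & Otto (1998) then gives local equilibrium, as in the entropy method of Guo, Papanicolaou & Varadhan (1988).
2. Mass and momentum are conserved along each trajectory. A compensated-compactness argument in the spirit of Tartar (1979) forces the pressure to be constant across the vessel. Fritz (2011) used such arguments for one-dimensional chains with strong noise. Our errors are small only in $L^1$, and we handle them using the boundedness of $q$.
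3. A vanishing fraction of the particles could still carry entropy of order $N$ by concentrating. We exclude this with the determinant inequality of Serre (2018).

Constant pressure implies minimal free energy even when phases coexist. This is why no assumption on the phase diagram is needed.

**Initialization and accuracy.** The particles are indistinguishable, so we work with laws that are symmetric under relabeling.

**Definition 4.1** (Cold start). A symmetric law $\mu$ on $K$ is *$h$-admissible* if $\mathrm{KL}(\mu\|\pi)\le hL^n$.

This includes every symmetric start with warmness $e^{O(N)}$, such as independent uniform particles in one half of the vessel.

Our target accuracy is $\mathrm{KL}(\mu_k\|\pi)\le\varepsilon L^n$, which means that the free energy per unit volume is within $\varepsilon$ of its minimum. It implies that any event of equilibrium probability at most $e^{-aL^n}$ has $\mu_k$-probability at most $(\varepsilon+L^{-n}\log2)/a$.

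**Long trajectories.** Our main result is the following.

**Theorem 4.2** (Ballistic equilibration in any phase). *Assume (A1)–(A2), and let $\bar\rho,h,\kappa,\varepsilon>0$. There are $k_0$ and $L_0$, depending only on these numbers and on $n,\Omega,\Psi$, with the following property. For every $L\ge L_0$, every $T\ge\kappa L$ and every $h$-admissible $\mu_0$,*
$$\mathrm{KL}(\mu_k\|\pi)\le\varepsilon L^n\qquad\text{for all }k\ge k_0 .$$

With $T=L$, the expected total trajectory time is $k_0L$. The next result shows that this order is optimal.

**Proposition 4.3** (Lower bound). *Assume (A1)–(A2). There are $h,c>0$ and, for all large $L$, an $h$-admissible $\mu_0$ such that, for every $T>0$,*
$$\mathrm{KL}(\mu_k\|\pi)\ge L^n\qquad\text{for all }0\le k\le cL^2/T^2 .$$
*Hence reaching any accuracy $\varepsilon<1$ requires $kT\ge\sqrt c\,L$. From the same start, reflected overdamped Langevin dynamics requires time at least $cL^2$.*

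**Short trajectories.** When $T\ll L$, the evolution over $L^2/T^2$ iterations has a deterministic limit. Let $x^{(k)}$ be the $k$-th iterate, and let $\eta_k=L^{-n}\sum_i\delta_{x_i^{(k)}/L}$.

A *weak solution* of $\partial_t\rho=\Delta P(\rho)$ with no-flux boundary condition is a weakly continuous path $\rho_t$ of nonnegative measures on $\overline\Omega$, absolutely continuous for almost every $t$, such that
$$\int\phi\,d\rho_t-\int\phi\,d\rho_0=\int_0^t\!\!\int_\Omega P(\rho_u)\,\Delta\phi\,dz\,du \tag{4}$$
for all $\phi\in C^\infty(\overline\Omega)$ with vanishing normal derivative.

**Theorem 4.4** (Macroscopic law of ReHMC). *Assume (A1)–(A2). Let $L\to\infty$ with $T\ge1$ and $T/L\to0$. If $n=2$, assume also that $T/\log L\to\infty$. Suppose that the initial laws are $h$-admissible and that $\eta_0$ converges weakly in probability to a deterministic $\rho_0$. Then (4) has a unique weak solution, and for every $t\ge0$,*
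$$\eta_{\lfloor tL^2/T^2\rfloor}\longrightarrow\rho_t\qquad\text{weakly in probability}.$$

Thus the macroscopic progress per unit of trajectory time is asymptotically proportional to $T$ throughout this range.

## 5. ReHMC for Hard-Sphere Constraints

Fix the diameter $\sigma=1/20$, which only sets the unit of length. Let
$$\omega_V=\sum_{m\ge0}\frac{1}{m!}\,dx_1\cdots dx_m$$
be the reference measure on finite configurations in $V$. For a chemical potential $b\in\mathbb R$, the hard-sphere law is
$$\pi_b^{\mathrm{HS}}\propto e^{bm}\,\mathbf 1\{|x_i-x_j|>\sigma\text{ for all }i\ne j\}\,\omega_V .$$
Its support is highly nonconvex.

**(i) Penalty extension.** Following the construction of Lee, Park & Park (2026), we replace the constraint by a penalty on the convex container $V^N$. We use (2) with a radial $\phi\ge0$ that is positive exactly on $|y|<\sigma'$, where $\sigma<\sigma'\le2\sigma$. We take $M$ to be the largest number of $\sigma$-separated points in a unit ball.

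**(ii) Particle-wise thinning.** With a fixed penalty, a large system almost always contains an overlap, so one cannot discard whole configurations. Instead, we delete each particle that overlaps another.

**Corollary 5.1.** *For every $b\in\mathbb R$ and $\varepsilon>0$, there are $\sigma',\lambda,\bar\rho,k_0$ such that the following holds for all large $L$. Start from $N$ independent uniform points, run $k_0$ iterations with $T=L$, and thin particle-wise. The output satisfies the constraint exactly, at most $\varepsilon L^n$ particles are deleted in expectation, and the output law satisfies*
$$\mathrm{KL}(\mu^{\mathrm{thin}}\|\pi_b^{\mathrm{HS}})\le\varepsilon L^n .$$

There is no restriction on $b$. The proof is in Appendix C.

## 6. Conclusions

We showed that momentum gives the full diffusive-to-ballistic speed-up for a class of nonconvex particle systems, in every phase and from a cold start. We also identified the macroscopic evolution for shorter trajectories.

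There are three limitations. First, accuracy is relative entropy per unit volume, which is weaker than total variation, and the compactness argument does not give $k_0$ explicitly. Fast mixing in total variation is not expected in this generality, because of metastability. Second, the interaction must be bounded, so bare hard cores and pair potentials without a density cutoff are not covered. Third, trajectories are exact. A natural next step is to find a leapfrog step size, independent of $N$, that preserves Theorem 4.2.

## Organization of the Appendix

Appendix A contains the equilibrium estimates. Appendix B proves the results of Section 4, and Appendix C proves Corollary 5.1.

Constants $C,c>0$ may depend on the fixed parameters, but not on $L$, $T$ or the cell size $\ell$. Constants $C_\ell$ may also depend on $\ell$. We write $|A|$ for the largest absolute entry of a matrix, and $A:B=\operatorname{tr}(A^\top B)$. The *entropy inequality* is $\mathbb E_\mu\xi\le\mathrm{KL}(\mu\|\nu)+\log\mathbb E_\nu e^\xi$.

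## A. Equilibrium Estimates

By (A1), $\|\nabla^2U\|_2\le C$ everywhere, and $|U|\le CL^n$ on $K$. Adding one particle changes $U$ by at most $C$.

### A.1. The stress

For a configuration $x$, define the matrix-valued measure
$$\Sigma_x=-\Psi(x-z)\,I\,dz-\int\sum_i\nabla_i\Psi(x-z)\otimes(x_i-z)\int_0^1\delta_{z+u(x_i-z)}\,du\,dz .$$
Since $\sum_i\nabla_i\Psi(x-z)=-\nabla_z[\Psi(x-z)]$, integration by parts gives, for every smooth vector field $\Phi$,
$$-\sum_i\nabla_iU(x)\cdot\Phi(x_i)=\int\nabla\Phi:d\Sigma_x . \tag{5}$$
By (A1)–(A2), $\Sigma_x$ has variation at most $C$ in each unit cube. Its restriction to a set depends only on the particles within distance two of that set.

Write $\bar\Sigma(x)=\Sigma_x(\mathbb R^n)$. Let $G$ be a matrix with one entry equal to $\pm1$ and all others zero, and let $R_s=I+sG$. For $m$ particles and $0\le s\le1/2$,
$$U(R_sx)\le U(x)-s\,\bar\Sigma(x):G+Cs^2m . \tag{6}$$
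Indeed, (5) gives the first derivative at $s=0$. Moreover,
$$U(R_sx)=\det R_s\int\Psi(R_s(x-z))\,dz .$$
Only particles with $|x_i-z|\le2$ contribute to this integrand, and its support is covered by $Cm$ unit cubes. Hence (A1)–(A2) bound the second derivative in $s$ by $Cm$.

### A.2. Proof of Proposition 3.1

*Step 1: The limit.* Fix $\rho>0$ and let $m=\lfloor\rho|\ell B|\rfloor$. Divide $\ell B$ into $J$ cubes of side $r\ge2$ and a remainder $B_0$ of volume $o(\ell^n)$. Replacing $U$ by the sum of the energies of the cubes changes it by at most $C\ell^n/r+o(\ell^n)$. The partition function then becomes
$$\sum_{m_0+\dots+m_J=m}\frac{|B_0|^{m_0}}{m_0!}\prod_{j=1}^JZ([0,r]^n,m_j).$$

Let $f_r$ be the largest convex function with $r^nf_r(k/r^n)\le-\log Z([0,r]^n,k)$ for all integers $k\ge0$. A supporting line of $f_r$ at $\rho$ bounds each term of the sum by $\exp(-|\ell B|f_r(\rho)+o(\ell^n))$. This value is attained, up to $e^{o(\ell^n)}$, by mixing the two occupation numbers at the ends of the linear piece of $f_r$ containing $\rho$. The number of terms is $\exp(O(\ell^nr^{-n}\log r))$.

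Letting $\ell\to\infty$ and then $r\to\infty$ shows that $-\log Z(\ell B,m)/|\ell B|$ converges to $f(\rho)=\lim_rf_r(\rho)$. This function is convex and independent of $B$.

The difference $\log Z(\ell B,m)-\log(|\ell B|^m/m!)$ is $O(\ell^n)$ and has bounded increments in $m$. Hence $f(\rho)-(\rho\log\rho-\rho)$ is bounded and Lipschitz, and the convergence is locally uniform in $\rho$. For all $m$, the numerator in (3) is $O(\ell^n+\log(1+m))$. Together these facts give (3).

*Step 2: The pressure.* Let $Q$ be a cube of side $\ell$, let $\pi_{Q,m}\propto e^{-U}$ on $Q^m$, and put $\rho=m/\ell^n>0$. For any subgradient $b$ of $f$ at $\rho$, set $P=\rho b-f(\rho)$. Then $uf(m/u)\ge mb-Pu$ for all $u>0$, with equality at $u=\ell^n$.

Fix $s\in(0,1/2]$. Since $\det R_s=1+s\operatorname{tr}G$, equation (3) gives
$$\log Z(R_sQ,m)-\log Z(Q,m)\le sP\ell^n\operatorname{tr}G+o(\ell^n+m).$$
On the other hand, a change of variables and (6) give
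$$\frac{Z(R_sQ,m)}{Z(Q,m)}\ge(\det R_s)^me^{-Cs^2m}\int e^{s\bar\Sigma:G}\,d\pi_{Q,m}.$$
Combining these bounds and summing over the $2n^2$ choices of $G$, we obtain
$$\log\int\exp\Big(s\,\big|\bar\Sigma-(P-\rho)\ell^nI\big|\Big)\,d\pi_{Q,m}\le\big(Cs^2+o(1)\big)(\ell^n+m). \tag{7}$$
Here $o(1)\to0$ as $\ell\to\infty$, uniformly in $m$.

Apply Jensen's inequality to (7), let $\ell\to\infty$ with $m/\ell^n=\rho$ fixed, and then let $s\to0$. This gives
$$P-\rho=\lim\ell^{-n}\int\bar\Sigma_{11}\,d\pi_{Q,m}.$$
So the subgradient is unique, and $f$ is $C^1$. Since $|\bar\Sigma|\le C\min(\ell^n,m)$, we also get $|q(\rho)|\le C\min(1,\rho)$. Finally, $P$ is nondecreasing because $dP=\rho\,df'$. $\square$

### A.3. Verification of the examples

A nonnegative function with bounded Hessian satisfies $|\nabla\theta|^2\le C\theta$. Hence $|\nabla s|^2\le Cs$ and $\|\nabla^2s\|_2\le C$. In (2), the pair sum involves at most $M+1$ particles wherever $s\le M+1$. These facts give (A1) for both examples.

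For (A2), it suffices to bound $\int_Qe^{-s(x-z)}\sum_i|\nabla\theta(x_i-z)|\,dz$. Divide $Q$ into cubes $Q'$ of diameter at most $1/20$, and group the nearby particles by cubes of the same size. There are boundedly many pairs of a cube $Q'$ and a group $\mathcal I$.

Since $\nabla\theta$ is radial and vanishes on $|y|\le1/2$, each pair admits a unit vector $e$ such that, on $Q'$,
$$\sum_{i\in\mathcal I}|\nabla\theta(x_i-z)|\le2\,\partial_es_{\mathcal I}(z),\qquad s_{\mathcal I}(z)=\sum_{i\in\mathcal I}\theta(x_i-z).$$
We have $s\ge s_{\mathcal I}$, and the integral of $e^{-s_{\mathcal I}}\partial_es_{\mathcal I}$ along any segment in direction $e$ is at most one. This proves (A2). $\square$

## B. Proof of Theorems

Fix $h$, and call $h$-admissible laws admissible. Consider one iteration from an admissible law $\mu$. Let $\hat\mu$ be the law of $(x_\tau,v_\tau)$, let $\mu'$ be the law of $x_\tau$, and put
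$$D=\mathrm{KL}(\hat\mu\,\|\,\mu'\otimes\gamma).$$
Invariance of $\pi\otimes\gamma$, convexity of entropy and the chain rule give
$$\mathrm{KL}(\mu'\|\pi)+D\le\mathrm{KL}(\mu\|\pi). \tag{8}$$
So every $\mu_k$ is admissible, and the corresponding quantities satisfy $\sum_kD_k\le hL^n$.

The entropy inequality, applied conditionally on the position, gives
$$\mathbb E_{\hat\mu}\,\xi\le D+\mathbb E_{\mu'}\log\int e^{\xi(x,v)}\gamma(dv). \tag{9}$$
Since $\tau$ is exponential, we also have
$$\mathbb E\int_0^\tau\xi(x_t,v_t)\,dt=T\,\mathbb E_{\hat\mu}\,\xi . \tag{10}$$

We use the following result of Brenier (1991) and McCann (1997). Let $p_0,p_1$ be compactly supported probability densities. The optimal quadratic transport from $p_0$ to $p_1$ is $\nabla\varphi$ for a convex $\varphi$, whose gradient may be taken to lie in the closed convex hull of the support of $p_1$. Its almost-everywhere Hessian satisfies
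$$p_0=p_1(\nabla\varphi)\det\nabla^2\varphi\qquad p_0\text{-almost everywhere}.$$
The gradients and Hessians of the mollifications of $\varphi$ converge almost everywhere to $\nabla\varphi$ and $\nabla^2\varphi$.

### B.1. Approximate local minimality

Write $I(\nu\|\pi)=\int|\nabla\log(d\nu/d\pi)|^2d\nu$ for the Fisher information.

**Lemma B.1.** *If $T\ge1$, there is an admissible law $\nu$ such that*
$$W_2^2(\mu',\nu)\le CD,\qquad 0\le\mathrm{KL}(\mu'\|\pi)-\mathrm{KL}(\nu\|\pi)\le8D,\qquad I(\nu\|\pi)\le CD .$$

*Proof.* First let $\nu$ be any law on $K$ with finite entropy. Let $\nabla\varphi$ transport $\mu'$ to $\nu$, and put $u=\nabla\varphi-x$ and $H=\nabla^2\varphi\succeq0$.

For a mollified $\varphi$, the point $x+u(x)$ lies in the convex set $\overline K$. Hence $v\cdot u(x)$ can only increase at a reflection. Its mean at time zero vanishes, so (10) yields
$$\mathbb E_{\hat\mu}\big[v^\top(H-I)v-\nabla U\cdot u\big]\le T^{-1}\,\mathbb E_{\hat\mu}[v\cdot u]. \tag{11}$$
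Fatou's lemma for $v^\top Hv$, and dominated convergence for the other terms, remove the mollification.

Let $\xi=-\frac14v^\top(H-I)v+\frac1{4T}v\cdot u$. By (11), $\mathbb E_{\hat\mu}\xi\ge-\frac14\mathbb E_{\mu'}[\nabla U\cdot u]$. The matrix $(I+H)/2$ dominates both $H^{1/2}$ and $I/2$, so Gaussian integration gives
$$\log\int e^\xi d\gamma\le-\tfrac14\log\det H+\frac{|u|^2}{16T^2}.$$
Therefore (9) implies
$$\mathbb E_{\mu'}[\log\det H-\nabla U\cdot u]\le4D+\tfrac14W_2^2(\mu',\nu).$$
The transport equation gives
$$\mathrm{KL}(\mu'\|\pi)-\mathrm{KL}(\nu\|\pi)=\mathbb E_{\mu'}[\log\det H+U(x)-U(x+u)].$$
Since $\|\nabla^2U\|_2\le C$, there is a constant $C_1>0$ such that
$$\mathrm{KL}(\mu'\|\pi)\le\mathrm{KL}(\nu\|\pi)+4D+C_1W_2^2(\mu',\nu). \tag{12}$$

Now let $\nu$ minimize $\mathrm{KL}(\nu\|\pi)+2C_1W_2^2(\mu',\nu)$. The minimizer exists and is unique, and $\nabla\log(d\nu/d\pi)$ equals $4C_1$ times the optimal displacement from $\nu$ to $\mu'$ (Santambrogio, 2015, Section 8.3). Hence $\nu$ is symmetric and $I(\nu\|\pi)=16C_1^2W_2^2$.

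Comparison with the candidate $\mu'$ gives $\mathrm{KL}(\nu\|\pi)+2C_1W_2^2\le\mathrm{KL}(\mu'\|\pi)$. Together with (12), this gives $C_1W_2^2\le4D$, and all three claims follow. $\square$

### B.2. Local equilibrium

Let $\chi_r$ be the uniform probability density on the centered cube of side $r$. For $1\le\ell\le L$, define the coarse density, momentum, kinetic stress and interaction stress by
$$\rho_\ell=\chi_\ell*\sum_i\delta_{x_i},\quad j_\ell=\chi_\ell*\sum_iv_i\delta_{x_i},\quad\Pi_\ell=\chi_\ell*\sum_iv_i\otimes v_i\,\delta_{x_i},\quad S_\ell=\chi_\ell*\Sigma_x .$$
Note that $|S_\ell|\le C$. Put $E_\ell=\Pi_\ell+S_\ell-P(\rho_\ell)I$. By (5), each trajectory satisfies
$$\partial_t\rho_\ell+\operatorname{div}j_\ell=0,\qquad\partial_tj_\ell+\nabla P(\rho_\ell)+\operatorname{div}E_\ell=0 \tag{13}$$
in the sense of distributions, at distance more than $\sqrt n\,\ell$ from $\partial V$.

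Take a uniformly shifted grid of cubes $Q$ of side $\ell$. The *cells* are the nonempty sets $B=Q\cap V$, and $N_B$ is the number of particles in $B$. The spatial integral of a function of the coarse fields equals $\ell^n$ times the shift average of its sum over the cube centers.

For a symmetric law $\nu$, let $\nu^0$ have the same law of $(N_B)$ and conditional law $\bigotimes_B\pi_{B,N_B}$ given these counts. Let $\Gamma_\ell(\nu)$ be the shift average of $\mathrm{KL}(\nu\|\nu^0)$.

We write $\mathrm{err}$ for any quantity satisfying
$$\lim_{\ell\to\infty}\limsup_{L\to\infty}L^{-n}|\mathrm{err}|=0,$$
uniformly over admissible laws and $T\ge1$.

**Lemma B.2** (Splitting the entropy). *Every admissible $\nu$ satisfies*
$$\mathrm{KL}(\nu\|\pi)=\Gamma_\ell(\nu)+\mathbb E_\nu\int f(\rho_\ell)\,dz-L^nf(\bar\rho)+\mathrm{err}, \tag{14}$$
$$\Gamma_\ell(\nu)\le C_\ell\,I(\nu\|\pi)+\mathrm{err}. \tag{15}$$

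*Proof.* Let $\mathrm{Ent}(\nu)=\mathbb E_\nu\log(d\nu/d\omega_V)$, so that
$$\mathrm{KL}(\nu\|\pi)=\mathrm{Ent}(\nu)+\mathbb E_\nu U+\log Z(V,N).$$
Let $U^0$ be the sum of the energies of the cells. Then $|U-U^0|\le CL^n/\ell$. If $\mathsf S$ denotes the Shannon entropy of $(N_B)$, then
$$\mathrm{Ent}(\nu)+\mathbb E_\nu U^0=\mathrm{KL}(\nu\|\nu^0)-\mathsf S-\mathbb E_\nu\sum_B\log Z(B,N_B).$$
Counting the possible values of $(N_B)$ gives $0\le\mathsf S\le CL^n\ell^{-n}\log(2\ell)$.

For whole cubes, (3) replaces $-\log Z(B,N_B)$ by $\ell^nf(N_B/\ell^n)$, with total error $\mathrm{err}$. For a boundary cell the error is at most
$$C\ell^n+CN_B+N_B\log(\ell^n/|B|).$$
For the cell containing a given particle, the shift average of $\log(\ell^n/|B|)$ is bounded. This is because every ball of radius $r\le L$ centered in $V$ meets $V$ in volume at least $cr^n$. Moreover, the one-particle marginal has bounded entropy relative to the uniform law on $V$. Thus the expected fraction of particles in boundary cells tends to zero as $L\to\infty$. Applying (3) also to $Z(V,N)$ proves (14).

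For (15), condition on the assignment of particles to cells. Tensorization of entropy bounds $\mathrm{KL}(\nu\|\nu^0)$ by
$$\sum_B\mathbb E\,\mathrm{KL}\big(\nu(\cdot\mid\text{outside }B)\,\big\|\,\pi_{B,N_B}\big).$$
Replacing $\pi_{B,N_B}$ by $\pi(\cdot\mid\text{outside }B)$ costs at most $C\ell^{n-1}$ per cell. This conditional law has density between $e^{-C\ell^n}$ and $e^{C\ell^n}$ relative to the uniform law on $B^{N_B}$.

Since $B$ is convex, that uniform law satisfies a log-Sobolev inequality with constant $C\ell^2$, independently of $N_B$. By the Holley–Stroock perturbation lemma, the conditional law satisfies one with constant $C_\ell$. Summing over cells proves (15). $\square$

**Lemma B.3** (Local equilibrium). *If $T\ge1$, then*
$$\Gamma_\ell(\mu')+\mathbb E_{\hat\mu}\int\big(|j_\ell|+|E_\ell|\big)\,dz\le C_\ell D+\mathrm{err}. \tag{16}$$
*Also, for every $1\le r\le L$,*
$$L^{-n}\,\mathbb E_{\hat\mu}\|j_r\|_{L^1}\le C\big(\sqrt{D/L^n}+r^{-n/2}\big). \tag{17}$$

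*Proof. Step 1: Continuity of the coarse free energy.* We claim that for $x,y\in K$,
$$\Big|\int f(\rho_\ell[x])-\int f(\rho_\ell[y])\Big|\le N\varpi\big(|x-y|/\sqrt N\big), \tag{18}$$
where $\varpi$ is concave, increasing, independent of $\ell$, and $\varpi(0+)=0$.

Fix a grid, choose $i$ uniformly, and let $a,a'\in\mathbb Z^n$ index the cubes containing $x_i$ and $y_i$. The $\rho\log\rho$ parts of the two sums differ by $N$ times the difference of the Shannon entropies of $a$ and $a'$. That difference is at most the entropy of $a-a'$, which is at most
$$\inf_{\beta>0}\Big[\beta\,\mathbb E|a-a'|_1+n\log\sum_{k\in\mathbb Z}e^{-\beta|k|}\Big].$$
The Lipschitz parts differ by at most $CN\,\mathbb E|a-a'|_1$. The shift average of $\mathbb E|a-a'|_1$ is at most $C|x-y|/\sqrt N$. Jensen's inequality gives (18).

*Step 2: Entropy inside cells.* Apply (14) to $\mu'$ and to the law $\nu$ of Lemma B.1. Using (15) and (18), we get
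$$\Gamma_\ell(\mu')\le C_\ell D+N\varpi\big(C\sqrt{D/N}\big)+\mathrm{err}.$$
Since $\varpi(C\sqrt u)\le\ell^{-1}+C_\ell u$, this is the required bound on $\Gamma_\ell(\mu')$.

*Step 3: Velocities.* Under $\gamma$,
$$\log\mathbb E\exp\Big(s\Big|\sum_{x_i\in B}v_i\Big|\Big)\le C+Cs^2N_B\qquad\text{for all }s>0.$$
The same bound holds for $\sum_{x_i\in B}(v_i\otimes v_i-I)$ when $s$ is small. Different cells are independent given $x$, so (9) yields
$$\mathbb E\|j_r\|_{L^1}\le s^{-1}\big(D+C(L/r)^n\big)+CsN .$$
Optimizing in $s$ proves (17). For small $s$, the same bound with $r=\ell$ holds for $\mathbb E\|\Pi_\ell-\rho_\ell I\|_{L^1}$.

*Step 4: Interaction stress.* For a cube $Q\subset V$, the matrix $\Sigma_x(Q)$ differs by at most $C\ell^{n-1}$ from $\bar\Sigma$ evaluated on the particles in $Q$. Apply the entropy inequality relative to $\bigotimes_B\pi_{B,N_B}$ and use (7). Boundary cubes contribute $\mathrm{err}$, since $S_\ell$ and $q$ are bounded. For each fixed small $s$, this gives
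$$\mathbb E\|S_\ell-q(\rho_\ell)I\|_{L^1}\le s^{-1}\Gamma_\ell(\mu')+CsL^n+\mathrm{err}.$$
Letting $s=s_\ell$ tend to zero slowly enough proves (16). $\square$

### B.3. Rigidity of the pressure

Let $O=(0,1)\times\Omega$, and let $\operatorname{Div}$ denote the space-time divergence. We call a function $\rho\ge0$ on $O$ a *$(B,\delta,\beta)$-state* if $\int_O\rho\log_+\rho\le B$ and
$$\partial_t\rho=\operatorname{Div}e^0,\qquad\partial_{z_i}P(\rho)=\operatorname{Div}e^i+g^i\quad(1\le i\le n)$$
where $\operatorname{dist}(z,\partial\Omega)>\delta$. Here $e^i$ and $g^i$ are measures whose total variations satisfy $\sum\|e^i\|\le\delta$ and $\sum\|g^i\|\le\beta$.

Let $\vartheta_\alpha$ be a smooth spatial mollifier of width $\alpha$. Functions on $O$ are extended by zero.

**Lemma B.4.** *For all $B,\varepsilon>0$ there is $\delta>0$ such that:*

(i) *every $(B,\delta,\delta)$-state satisfies $\|P(\rho)-P(\int_O\rho)\|_{L^1(O)}\le\varepsilon$;*

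(ii) *every $(B,\delta,B)$-state satisfies $\|P(\rho)-P(\vartheta_\alpha*\rho)\|_{L^1(O)}\le\varepsilon$ for all $\alpha\le\delta$.*

*Proof.* Let $\rho_k$ be $(B,\delta_k,B)$-states with $\delta_k\to0$. The sequence is uniformly integrable. Along a subsequence, $\rho_k\rightharpoonup\rho$ in $L^1$, $q(\rho_k)\rightharpoonup\bar q$ weakly-$*$ in $L^\infty$, and $g_k\rightharpoonup g$ as measures. The limits satisfy $\partial_t\rho=0$ and $\nabla_z(\rho+\bar q)=g$ on $O$. We first prove that
$$P(\rho_k)\to P(\rho)\quad\text{in }L^1(O). \tag{19}$$

*Step 1: Localization.* Fix $\psi\in C_c^\infty(O)$, and regard
$$a_k=\psi(\rho_k-\rho),\qquad b_k=\psi\,(q(\rho_k)-\bar q)$$
as functions on a large space-time torus. Each of $\partial_ta_k$ and $\partial_{z_i}(a_k+b_k)$ has the form $\operatorname{Div}e_k+r_k$. Here $\|e_k\|\to0$, and $r_k$ is a bounded sequence of measures converging weakly to zero.

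Differentiate these identities once more and add them. With $\mathsf m=\Delta_z\Delta_{t,z}^{-1}$, the function $a_k+\mathsf mb_k$ is then a sum of three kinds of terms.

- The mean of $a_k$ tends to zero.
- Terms $\partial\Delta_{t,z}^{-1}r_k$ tend to zero in $L^1$, since $\partial\Delta_{t,z}^{-1}$ is convolution with an integrable kernel.
- The sum of the terms $\partial^2\Delta_{t,z}^{-1}e_k$ tends to zero in measure, by the Calderón–Zygmund weak-$(1,1)$ inequality. To apply it to measures, mollify the identity and pass to the limit.

Thus $a_k-c_k\to0$ in measure, where $c_k=-\mathsf mb_k$.

*Step 2: A sign.* The functions $b_k$ are uniformly bounded and converge weakly to zero. Hence $c_k$ is bounded in $L^4$ and converges weakly to zero. The symbol of $\mathsf m$ lies in $[0,1]$, so Plancherel's identity gives $\int c_k(c_k+b_k)\le0$.

Put $d=\psi(\bar q-q(\rho))$ and $y_k=c_k(c_k+b_k+d)$. Then $y_k$ is uniformly integrable and $\limsup\int y_k\le0$. On the other hand, $y_k$ differs by a sequence tending to zero in measure from
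$$a_k(a_k+b_k+d)=\psi^2(\rho_k-\rho)\big(P(\rho_k)-P(\rho)\big)\ge0 .$$
So the negative part of $y_k$ tends to zero in $L^1$, and then so does $y_k$ itself. The displayed product therefore tends to zero in measure. Since $P$ is continuous and monotone and $\psi$ is arbitrary, $P(\rho_k)\to P(\rho)$ in measure. Uniform integrability gives (19).

*Step 3: Conclusion.* For (i), consider a sequence of counterexamples with $\delta_k\to0$. Then $g=0$, and (19) gives $\rho+\bar q=P(\rho)$. This function is independent of both $t$ and $z$, so it equals a constant $p$. The set $P^{-1}(p)$ is an interval and therefore contains $\int_O\rho$. As $\int_O\rho_k\to\int_O\rho$, this contradicts the choice of the sequence.

For (ii), let $\alpha_k\to0$ and write $[\rho_-,\rho_+]=P^{-1}(P(\rho))$. Both endpoints are within a bounded distance of $\rho$. By (19) and uniform integrability, $(\rho_k-\rho_+)_+$ and $(\rho_--\rho_k)_+$ tend to zero in $L^1$. The same holds with $\vartheta_{\alpha_k}*\rho_k$ in place of $\rho_k$, because $\vartheta_{\alpha_k}*\rho_\pm\to\rho_\pm$ in $L^1$. Hence $P(\vartheta_{\alpha_k}*\rho_k)\to P(\rho)$ in $L^1$, which again excludes a sequence of counterexamples. $\square$

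### B.4. Absence of concentration

**Lemma B.5.** *Let $T\ge\kappa L$. For every $\varepsilon>0$ there is $M$, independent of $L,T,\ell$ and $\mu$, such that*
$$\mathbb E_{\mu'}\int_{\{\rho_\ell>M\}}\rho_\ell\log\rho_\ell\,dz\le\varepsilon L^n+8D .$$

*Proof. Step 1: A determinant bound.* This step adapts the argument of Serre (2018). Define the positive semidefinite matrix and the scalar
$$A=\begin{pmatrix}\rho_\ell&j_\ell^\top\\ j_\ell&\Pi_\ell\end{pmatrix},\qquad\varsigma=(\det A)^{1/n}.$$
Fix a trajectory and a time window of length $L$, and put $\mathcal E=L^n+|v_0|^2$. Energy conservation gives $|v_t|^2\le C\mathcal E$.

We first bound the impulse from the walls. We have $|x\cdot v|\le CL\mathcal E$. Between reflections, the derivative of $x\cdot v$ is $|v|^2+\operatorname{tr}\bar\Sigma=O(\mathcal E)$. A reflection that changes $v_i$ by $\Delta v_i$ decreases $x\cdot v$ by at least $cL|\Delta v_i|$. Thus $\sum|\Delta v_i|\le C\mathcal E$ over the window.

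Let $\varphi(t,z)$ be smooth, convex and $1$-Lipschitz, and let $\tilde\varphi=\chi_\ell*\varphi$, with convolution in space. Between reflections, (5) gives
$$\frac d{dt}\sum_i(\partial_t\tilde\varphi+v_i\cdot\nabla_z\tilde\varphi)(t,x_i)=\int A:\nabla^2_{t,z}\varphi\,dz+\int S_\ell:\nabla_z^2\varphi\,dz .$$
By convexity, the last term is at most $C\int_{|z|\le CL}\Delta_z\varphi\,dz\le CL^{n-1}$ in absolute value. The sum on the left and the total size of its jumps are $O(\mathcal E)$. Integrating over the window gives
$$\iint A:\nabla^2_{t,z}\varphi\,dz\,dt\le C\mathcal E .$$
By mollification and Fatou's lemma, this holds for every convex $1$-Lipschitz $\varphi$.

Let $Y=\iint\varsigma$ over the window. If $Y>0$, let $\nabla\varphi$ transport $\varsigma/Y$ to the uniform law on the unit ball of $\mathbb R^{n+1}$. The arithmetic–geometric mean inequality gives
$$A:\nabla^2\varphi\ge(n+1)\big(\det A\,\det\nabla^2\varphi\big)^{1/(n+1)}\ge c\,\varsigma\,Y^{-1/(n+1)} .$$
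Hence $Y\le C\mathcal E^{1+1/n}$, and so $\mathbb EY\le CL^{n+1}$.

The density of $\tau$ varies by a factor of at most $e^{1/\kappa}$ within a window. Averaging over consecutive windows therefore gives
$$\mathbb E_{\hat\mu}\int\varsigma\,dz\le CL^n. \tag{20}$$

*Step 2: Dense cells are not too cold.* Let $\Theta$ be the empirical covariance of the velocities in a cube containing $m\ge4n$ particles. At its center, $\det A=\rho_\ell^{n+1}\det\Theta$.

Under $\gamma$, $\det(m\Theta)$ is a product of independent chi-square variables with $m-1,\dots,m-n$ degrees of freedom. For $3m/4\le k\le m$, Stirling's formula gives
$$\mathbb E(\chi^2_k/m)^{-m/4}=(m/2)^{m/4}\,\frac{\Gamma(k/2-m/4)}{\Gamma(k/2)}\le C^m .$$
Let $M\ge4n$. Apply (9) to $\xi=-\frac14\sum_BN_B\log\det\Theta_B$, summed over cells with $N_B>M\ell^n$. After averaging over shifts, we get
$$-\mathbb E\int_{\{\rho_\ell>M\}}\rho_\ell\log\det\Theta\le4D+C\,\mathbb E\int_{\{\rho_\ell>M\}}\rho_\ell .$$

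*Step 3: Conclusion.* We have $\log\rho_\ell=n\log(\varsigma/\rho_\ell)-\log\det\Theta$. Also $\log u\le\alpha u+\log(1/\alpha)$ for all $u,\alpha>0$. Together with (20), this yields
$$\mathbb E\int_{\{\rho_\ell>M\}}\rho_\ell\log\rho_\ell\le C\alpha L^n+4D+\big(n\log(1/\alpha)+C\big)\,\mathbb E\int_{\{\rho_\ell>M\}}\rho_\ell .$$
Choose $\alpha$ small, and then choose $M$ with $\log M\ge2(n\log(1/\alpha)+C)$. The last term is then at most half of the left side. $\square$

### B.5. Proof of Theorem 4.2

Consider any sequence with $L\to\infty$, $T\ge\kappa L$, and admissible laws $\mu$ for which $D=o(L^n)$. We claim that
$$\mathrm{KL}(\mu'\|\pi)=o(L^n). \tag{21}$$

Let $\ell\to\infty$ slowly enough that $\ell/L\to0$ and that the right side of (16) and the error in (14) are $o(L^n)$. Since $\Gamma_\ell\ge0$, equation (14) also gives
$$\mathbb E_{\mu'}\int\rho_\ell\log_+\rho_\ell\,dz\le CL^n. \tag{22}$$

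Choose a window $[aL,(a+1)L)$, $a\in\mathbb N_0$, with the probability that $\tau$ falls in it. Rescale space and time by $L$, so that the window and the vessel become $O$. For nonnegative observables, the resulting averages are comparable to $\hat\mu$-expectations, within a factor $e^{1/\kappa}$.

Fix $B,\delta>0$. By (13), (16), (22) and Markov's inequality, the rescaled density is a $(B,\delta,\delta)$-state with probability at least $1-C/B-o(1)$. Its integral over $O$ tends to $\bar\rho$ in probability, since by (22) only $o(L^n)$ of the expected mass of $\rho_\ell$ lies outside $V$. Lemma B.4(i) and the deterministic bound $\int_VP(\rho_\ell)\le CL^n$ now give
$$\mathbb E_{\mu'}\int_V|P(\rho_\ell)-P(\bar\rho)|\,dz=o(L^n). \tag{23}$$

Let $\tilde f(\rho)=f(\rho)-f(\bar\rho)-f'(\bar\rho)(\rho-\bar\rho)$. Since $dP=\rho\,df'$, the continuous function $\tilde f$ vanishes wherever $P(\rho)=P(\bar\rho)$. Hence, for each $M$, (23) gives
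$$\mathbb E\int_{V\cap\{\rho_\ell\le M\}}\tilde f(\rho_\ell)=o(L^n).$$
For large $\rho$ we have $\tilde f(\rho)\le C\rho\log\rho$, so Lemma B.5 controls the set $\{\rho_\ell>M\}$. It also controls the part of the support of $\rho_\ell$ outside $V$, which has volume $o(L^n)$. Therefore
$$\mathbb E_{\mu'}\int f(\rho_\ell)=L^nf(\bar\rho)+o(L^n).$$
Equations (14) and (16) now give (21).

Since the sequence was arbitrary, for every $\varepsilon>0$ there are $c_\varepsilon>0$ and $L_0$ such that, for $L\ge L_0$,
$$D\le c_\varepsilon L^n\quad\Longrightarrow\quad\mathrm{KL}(\mu'\|\pi)\le\varepsilon L^n .$$
Because $\sum_kD_k\le hL^n$, one of the first $k_0=\lceil h/c_\varepsilon\rceil$ iterations satisfies this condition. By (8), the entropy cannot increase afterwards. $\square$

### B.6. Proof of Proposition 4.3

Start from independent uniform points in $aV$, where $a>0$ is a small constant. This law is $h$-admissible with $h=n\bar\rho\log(1/a)+C$.

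Choose a smooth $\phi$ with values in $[0,1]$, equal to one on $a\Omega$ and supported in $2a\Omega$. Put $m_k=\mathbb E_{\mu_k}N^{-1}\sum_i\phi(x_i/L)$, so that $m_0=1$. By (10) and (9),
$$|m_{k+1}-m_k|=\frac TL\Big|\mathbb E_{\hat\mu_k}\frac1N\sum_iv_i\cdot\nabla\phi(x_i/L)\Big|\le C\,\frac TL\sqrt{D_k/N}.$$
The Cauchy–Schwarz inequality gives $m_k\ge1-C\sqrt k\,T/L$. So $m_k\ge1/2$ for $k\le cL^2/T^2$.

In that case, each particle lies in $2aV$ with probability at least $1/2$. Superadditivity of entropy relative to the uniform product law, and the bound $|U|\le CL^n$, give
$$\mathrm{KL}(\mu_k\|\pi)\ge N\Big(\frac n2\log\frac1{2a}-\log2\Big)-C'L^n ,$$
with $C'$ independent of $a$. This is at least $L^n$ when $a$ is small. Reaching accuracy $\varepsilon<1$ thus requires $kT\ge\max(T,cL^2/T)\ge\sqrt c\,L$.

For the overdamped diffusion, $|\dot m_t|\le CL^{-1}\sqrt{I(\mu_t\|\pi)/N}$ and $\int_0^\infty I(\mu_t\|\pi)\,dt\le hL^n$. The same argument applies up to time $cL^2$. $\square$

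### B.7. Proof of Theorem 4.4

Fix $t_*>0$ and put $k_*=\lceil(t_*+1)L^2/T^2\rceil$. Concatenate the first $k_*$ trajectories, so that velocities are refreshed at the times $t_1,t_2,\dots$ of a Poisson process of rate $1/T$.

By the law of large numbers, $\max_{k\le k_*}|t_k-kT|=o(L^2/T)$ in probability. It therefore suffices to prove uniform convergence of the continuous-time process up to time $t_*L^2/T$. All time integrals below are stopped at $t_{k_*}$, which exceeds $(t_*+\frac12)L^2/T$ with probability tending to one.

By (10), expected time averages are averages over the laws $\hat\mu_k$, and the average of $D_k$ is $o(L^n)$. Let $\ell\to\infty$ slowly. Then (16) shows that the expected time average of $\int(|j_\ell|+|E_\ell|)$ is $o(L^n)$. The bound (22) holds for every iteration.

*Step 1: The refreshment term.* Refreshments add the source $\sum_k\delta_{t_k}(j_\ell^+-j_\ell^-)$ to the second equation in (13). The old momentum $j^-$ satisfies (17) with the corresponding $D_k$. The new momentum $j^+$ satisfies it with $D=0$.

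Let $r_a=2^a\ell$, and let $r_*=r_{a_*}$ be the first of these scales that is at least $(L/T)^{2/n}$. Our assumptions give $r_*=o(L)$. For either momentum, put $J_0=j_\ell$ and $J_{a+1}=\chi_{r_{a+1}}*J_a$. Then $\|J_a\|_{L^1}\le\|j_{r_a}\|_{L^1}$.

The measure $\delta_0-\chi_r$ is the divergence of a vector measure of variation at most $Cr$. Telescoping gives
$$j_\ell=J_{a_*}+\operatorname{div}e,\qquad\|e\|_{L^1}\le C\sum_{a<a_*}r_a\|j_{r_a}\|_{L^1}.$$

Cover $[0,t_*L^2/T]$ by windows of length $L$. There are of order $L/T$ of them. Choose one uniformly and rescale it to $O$. We have $\sum_{k<k_*}\sqrt{D_k/L^n}\le CL/T$. By (17), the expected variation of the sources $J_{a_*}$ in this window is at most
$$C\,\frac TL\Big(\frac LT+k_*r_*^{-n/2}\Big)\le C .$$
The expected variation of the terms $e$, which gain a factor $1/L$ on rescaling, is at most
$$C\Big(\frac{r_*}L+\frac1T\sum_{a<a_*}r_a^{1-n/2}\Big)\longrightarrow0 .$$
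Here the sum is $O(\log L)$ when $n=2$ and $O(\ell^{-1/2})$ when $n\ge3$.

Thus, for fixed $B$ and $\delta$, the rescaled density is a $(B,\delta,B)$-state with probability at least $1-C/B-o(1)$. Define $\rho^L(t,z)=\rho_\ell(tL^2/T,Lz)$ for $z\in\Omega$. Averaging Lemma B.4(ii) over the windows gives
$$\lim_{\alpha\to0}\limsup_{L\to\infty}\ \mathbb E\int_0^{t_*}\!\!\int_\Omega\big|P(\rho^L)-P(\vartheta_\alpha*\rho^L)\big|\,dz\,dt=0. \tag{24}$$

*Step 2: The equation.* Let $\phi$ be as in (4), extended smoothly to $\mathbb R^n$. Put
$$F=L^{-n}\sum_i\phi(x_i/L),\qquad G=L^{-n}\sum_iv_i\cdot\nabla\phi(x_i/L).$$
The boundary condition makes $G$ continuous at reflections. The derivative of $F$ is $G/L$, and refreshment gives $G$ the drift $-G/T$. These terms cancel in $F+(T/L)G$. By (5), the remaining drift is
$$\frac T{L^{n+2}}\Big[\sum_iv_i^\top\nabla^2\phi(x_i/L)\,v_i+\int\nabla^2\phi(z/L):d\Sigma_x(z)\Big].$$

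Given $x$, the variable $G$ is Gaussian under $\gamma$, with variance at most $CL^{-n}$. So (9) gives $\mathbb E_{\hat\mu_k}G^2\le C(D_k+1)L^{-n}$. The martingale part of $F+(T/L)G$ therefore has expected quadratic variation at most
$$C\,\frac{T^2}{L^2}\sum_{k<k_*}\frac{D_k+1}{L^n}\longrightarrow0 .$$
With probability at least $1-k_*e^{-cL^n}$, the kinetic energy stays below $CL^n$ throughout, and then $(T/L)G$ is uniformly small.

Replacing the two measures in the drift by their $\chi_\ell$-averages produces an integrated error $O(\ell/L)$. Let $\eta^L(t)$ be the empirical measure at time $tL^2/T$. Using the bound on $E_\ell$, we obtain
$$\int\phi\,d\eta^L(t)-\int\phi\,d\eta^L(0)=\int_0^t\!\!\int_\Omega P(\rho^L)\,\Delta\phi\,dz\,du+o(1), \tag{25}$$
uniformly for $t\le t_*$, in probability.

The test functions $\phi$ are dense in $C(\overline\Omega)$, and $\int_\Omega P(\rho^L)\le C$. Hence (25) gives tightness of $\eta^L$ in the space of weakly continuous paths. By (22), every limit is absolutely continuous for almost every time.

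By (24), we may replace $P(\rho^L)$ in (25) by $P(\vartheta_\alpha*\eta^L)$, which is a continuous function of the path. The mass of $\rho_\ell$ outside $V$ is negligible by (22). Letting $L\to\infty$ and then $\alpha\to0$ shows that every limit solves (4).

*Step 3: Uniqueness.* Let $\rho,\rho'$ be weak solutions with the same initial value. Put $u=\rho-\rho'$ and $b=q(\rho)-q(\rho')$. Their coefficients in the Neumann eigenbasis, with eigenvalues $\lambda_i$, satisfy
$$\dot u_i=-\lambda_i(u_i+b_i),\qquad u_i(0)=0 .$$
Hence $\|u_i\|_{L^2(0,t_*)}\le\|b_i\|_{L^2(0,t_*)}$. Since $b$ is bounded, $u\in L^2((0,t_*)\times\Omega)$. The constant mode of $u$ vanishes, and
$$\sum_{\lambda_i>0}\frac{u_i(t)^2}{2\lambda_i}=-\int_0^t\!\!\int_\Omega(\rho-\rho')\big(P(\rho)-P(\rho')\big)\le0 .$$
Thus $u=0$. The limit is unique and deterministic, which proves the theorem. $\square$

## C. Proof of Corollary 5.1

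Fix a small $\delta\in(0,1)$. Let $\Xi_\sigma(V)$ be the normalizing constant of $\pi_b^{\mathrm{HS}}$, and let $\Xi=\sum_me^{bm}Z(V,m)$ be the corresponding sum for the penalty.

*Step 1: Parameters.* The penalty is nonnegative and vanishes on $\sigma'$-separated configurations. With $r=\sigma/\sigma'$, scaling gives
$$\Xi\ge\Xi_{\sigma'}(V)\ge\Xi_\sigma(rV)\ge\Xi_\sigma(V)\exp\big(-e^b(1-r^n)L^n\big).$$
Choose $\sigma'$ so that $e^b(1-r^n)\le\delta$.

Given $\lambda$, let $\bar\rho>0$ maximize $b\rho-f(\rho)$. By Proposition 3.1,
$$\log\Xi=bN+\log Z(V,N)+o(L^n).$$
The uniform start is admissible for some $h$ depending on $\lambda$. Theorem 4.2 therefore gives $k_0$ such that, for large $L$, the law $\mu=\mu_{k_0}$ satisfies
$$\mathrm{Ent}(\mu)-bN+\mathbb E_\mu U+\log\Xi\le2\delta L^n. \tag{26}$$
Let $\mathrm{Poi}$ be the Poisson process on $V$ with intensity $e^b$. Since $\Xi\ge1$, it follows that
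$$\mathrm{KL}(\mu\|\mathrm{Poi})+\mathbb E_\mu U\le(e^b+2)L^n .$$
This bound does not depend on $\lambda$.

*Step 2: Few particles are deleted.* If particle $i$ overlaps another, then $\Psi(x-z)\ge c\lambda$ for $|z-x_i|\le\sigma$. Take a grid of cubes $Q$ of diameter $\sigma$. The deleted particles lie in at most $CU/\lambda$ of these cubes. For every $R$, their number is therefore at most
$$CRU/\lambda+\sum_QN_Q\mathbf 1\{N_Q>R\}.$$

Let $X$ be Poisson with mean $e^b|Q|$. For every $s>0$, the entropy inequality bounds the expectation of the last sum by
$$Cs^{-1}L^n\big(1+\log\mathbb E\,e^{sX\mathbf 1\{X>R\}}\big).$$
Choose $s$ large, then $R$ large, and then $\lambda$ large. The expected number of deleted particles is then at most $\delta L^n$.

*Step 3: Entropy of the output.* Splitting a configuration into its kept and deleted parts is injective. The law of the pair has entropy $\mathrm{Ent}(\mu)$ with respect to $\omega_V\otimes\omega_V$. By superadditivity,
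$$\mathrm{Ent}(\mu^{\mathrm{thin}})+\mathrm{Ent}(\mu^{\mathrm{del}})\le\mathrm{Ent}(\mu).$$
Comparison with a Poisson process of intensity $\delta$ gives $\mathrm{Ent}(\mu^{\mathrm{del}})\ge(\delta\log\delta-\delta)L^n$.

Combining these bounds with (26) and Step 1, we obtain
$$\begin{aligned}\mathrm{KL}(\mu^{\mathrm{thin}}\|\pi_b^{\mathrm{HS}})&=\mathrm{Ent}(\mu^{\mathrm{thin}})-b\,\mathbb EN^{\mathrm{thin}}+\log\Xi_\sigma(V)\\&\le\delta\big(4+|b|+\log(1/\delta)\big)L^n .\end{aligned}$$
Taking $\delta$ small completes the proof. $\square$
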